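# Soft diffusion is parallel – Critical diffusion is P – Stiff diffusion is PSPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model that need not match any score function can simulate a Turing machine, but the known construction needs unbounded room. Liu conjectured that on a compact state space, a bounded Lipschitz constant forces the model back into $\mathsf{TC}^0$. We prove this for bounded force fields on convex sets of bounded diameter, and show that it is one corner of a phase diagram. On the unit ball of $\mathbb R^d$, constant-depth networks with Lipschitz constant $O(d^{1-\varepsilon})$ decide exactly $\mathsf{TC}^0$. With Lipschitz constant $\alpha d$, they decide exactly $\mathsf{TC}^1$ for every $\alpha<1/4$, and exactly $\mathsf{PSPACE}$ for every $\alpha>1/4$. Networks of polylogarithmic depth decide exactly $\mathsf{NC}$ below the threshold, $\mathsf P$ at it, and $\mathsf{PSPACE}$ above it. All classes are non-uniform. The threshold comes from a sharp mixing theorem that holds for arbitrary time-dependent, non-gradient force fields.

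## I. Introduction

A diffusion model calls a shallow network many times. Whether those calls add up to a deep computation is the question raised in [1] and pursued in [2, 3]. These papers derive limitations from the accuracy of the score. When accuracy is dropped, a "pinball machine" in $\mathbb R^d$ simulates any Turing machine [1], and unconstrained discrete diffusion models can likewise simulate circuits [4].

The pinball machine needs either an unbounded table or an arbitrarily steep force field. This led Liu [1, Section V.A] to conjecture a second kind of limitation, one that holds however the network was trained. On a compact space such as the unit ball, an $O(1)$-Lipschitz force field should compute only $\mathsf{TC}^0$. Behind the conjecture is a quantitative question. How steep must a network be before it can sustain a serial computation against the sampler's noise?

We answer this question for the unit ball. The critical Lipschitz constant is $d/4$, for the following reason. In high dimension, noise presses the state against the wall. The wall pushes back radially, which shrinks the difference between two states at rate about $d/2$. A network with Lipschitz constant $L$ can resist in two ways at once. It can stretch the difference at rate $L$, and it can pull the other coordinates inward, which lowers the wall's rate to $d/2-L$. The two rates balance at $L=d/4$. We prove that no force field does better.

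Below the threshold, the model forgets so quickly that its whole run can be computed in parallel. Above it, errors can be corrected for exponentially long. At the threshold, a signal can be carried through polynomially many stages but cannot be stored for long, and the resulting class is $\mathsf P$. This is an exact instance of the "edge of chaos" proposed by Langton [5].

The closest earlier limits on noisy analog computation concern a fixed dimension [6], or give space bounds that grow with it [7]. Logarithmic depth bounds from signal decay are known for noisy discrete circuits [8, 9]. For diffusions, reflection coupling gives a mixing time of $e^{O(1+L)}$ at unit diameter [10], which is exponential when $L$ is proportional to $d$. Loper [11] proved dimension-free mixing without drift, and suggested that the ball mixes much faster.

We borrow coupling by change of measure from [12], parallel Picard iteration from [13], and list decoding from [14]. The main new step is a lower bound on the push of the wall, obtained by comparing the model with a Brownian motion on the sphere driven by the same noise.

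## II. Setup

### A. Diffusion on a ball

Let $B$ be the closed unit ball of $\mathbb R^d$, and let $\Pi$ denote projection onto a unit ball. We write $|\cdot|$ for the Euclidean norm and $\|\xi\|_2=(\mathbb E|\xi|^2)^{1/2}$.

A **force field** is a measurable function $f(x,t)$ that is $L$-Lipschitz in $x$ and satisfies $|f|\le M$. It is the entire drift, and need not be a score or a gradient. As in reflected diffusion models [15], the state is confined by normal reflection:

$$\mathrm dX_t=f(X_t,t)\,\mathrm dt+\mathrm dW_t-X_t\,\mathrm d\ell_t. \tag{1}$$

The **local time** $\ell$ is continuous and nondecreasing, starts at $0$, and grows only when $|X_t|=1$. Such an equation has a unique strong solution on any convex body [16]. By Itô's formula, the gap $U=1-|X|^2$ satisfies

$$\mathrm dU=-(d+2X\cdot f)\,\mathrm dt-2X\cdot \mathrm dW+2\,\mathrm d\ell. \tag{2}$$

A noise schedule is a change of time. Rescaling a ball of radius $R$ to radius $1$ replaces $L$ by $LR^2$.

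### B. Circuit complexity

As in [1], circuits are non-uniform. Polynomial-size threshold circuits of constant, logarithmic, polylogarithmic and unrestricted depth define $\mathsf{TC}^0$, $\mathsf{TC}^1$, $\mathsf{NC}$ and $\mathsf P$. Polynomial space with polynomial advice defines $\mathsf{PSPACE}$. We omit the suffix "/poly" throughout.

We use two standard facts.

- **Arithmetic.** Iterated sums and products, maxima, division, square roots, and exponentials on bounded intervals are in $\mathsf{TC}^0$ to polynomially many bits [17].
- **Derandomization.** Suppose a circuit with input-independent random advice is correct with probability at least $0.6$ on every input. By Hoeffding's inequality, the majority over some fixed list of $O(n)$ advice strings is correct on all $2^n$ inputs [18].

### C. Language modeling

Predicting a token from a finite alphabet amounts to finitely many yes/no questions, so we work with languages. For inputs $w\in\{0,1\}^n$, a **diffusion model of depth $\Delta(n)$** consists of the following.

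- A dimension $d\le\mathrm{poly}(n)$.
- A running time $T$, made of at most $2^{\mathrm{poly}(n)}$ equal **ticks**, whose length is between $1/\mathrm{poly}(n)$ and $1$.
- Force fields $f(x,t\mid w)$, constant in $t$ during each tick, with $M=O(L)$. To any polynomial number of bits, $f$ is computed from $w$, $x$ and the tick number by a polynomial-size threshold circuit of depth $O(\Delta)$.
- A **readout** circuit of polynomial size and depth $O(\Delta)$, which sees $w$ and polynomially many binary digits of $X_T$.

The model starts from pure noise, meaning that $X_0$ is uniform on $B$. It **decides** a language if the readout is correct with probability at least $2/3$ on every input. Any other constant advantage gives the same results.

The uniform law is stationary when $f=0$. We may therefore prepend idle ticks, and assume that $T$ exceeds any time window we need.

### D. Codes

The constructions store strings as unit vectors. The two lemmas below are variants of known results [14, 19], and are not needed for the upper bounds.

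**Lemma 1.** There are a constant $\theta\in(0,1)$ and an encoding of strings $u\in\{0,1\}^m$ by unit vectors $c(u)\in\mathbb R^{\mathrm{poly}(m)}$ such that $c$ is in $\mathsf{TC}^0$, and a $\mathsf{TC}^0$ circuit recovers $u$ from any vector within $3\theta$ of $c(u)$.

**Proof.** It suffices to give a binary code that corrects a constant fraction of errors. Write its codewords as normalized sign vectors. A perturbation of length $3\theta$ then changes at most a $9\theta^2$ fraction of the signs.

Assume $m$ is large. Let $h=\lceil\log_2m\rceil$ and $r=\lceil\log m/\log h\rceil$, and take a prime $q\in[20rh,40rh]$. Then $q^r=\mathrm{poly}(m)$. Use $u$ as the coefficients of a polynomial $p$ on $\mathbb F_q^r$ with individual degrees below $h$. For each $a,b\in\mathbb F_q^r$, form the record $(p(a+tb))_{t\in\mathbb F_q}$, which has at most $h^4$ bits. Encode each record by the fourth tensor power of a binary linear code with dimension $h$, length $O(h)$ and relative distance at least $1/4$.

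Decode a record one axis at a time, by table lookup. If its error fraction is $\delta$, then after $i$ rounds the errors are confined to an $8^i\delta$ fraction of the values of the remaining coordinates. So $\delta<8^{-4}$ is corrected. If the overall error fraction is below $8^{-4}/10$, at most a tenth of the records are decoded wrongly.

Estimate $p(x)$ by a majority over all $(a,b,t)$ with $a+tb=x$. Let $\sigma$ be the density of points where this fails. The points of a random line are uniform and pairwise independent, so the fraction of them that fail has mean $\sigma$ and variance at most $\sigma/q$. At a failing point, at least half of the votes come from wrong records. Hence $\sigma/2\le\sigma/10+\sqrt{\sigma/q}$, which gives $\sigma\le7/q$.

For every $x$ and more than half of all $b$, the estimates at $x+b,\dots,x+rhb$ are therefore all correct. Interpolation and a majority over $b$ recover $p(x)$, and a linear map recovers $u$. Every step is a small table, a majority, or a fixed linear map modulo a small prime. ∎

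**Lemma 2.** For $\mu\ge1/\mathrm{poly}(m)$, there is a $\mathsf{TC}^0$ encoding by unit vectors $c(u)\in\mathbb R^{\mathrm{poly}(m)}$ with the following property. Given $|v|\le1$, an $\mathsf{NC}$ circuit outputs a list containing every $u$ with $v\cdot c(u)\ge\mu$.

**Proof.** This is Sudan's algorithm [14]. Take a prime $q>256m/\mu^6$ of polynomial size. Let $p\in\mathbb F_q[X]$ have coefficient string $u$, and let $c(u)\in\mathbb R^{q^2}$ be $q^{-1/2}$ times the indicator of the graph of $p$.

The set $S$ of coordinates where $v\ge\mu/(2\sqrt q)$ has size at most $4q/\mu^2$. Coordinates outside $S$ contribute at most $\mu/2$ to $v\cdot c(u)$. By Cauchy–Schwarz, if $v\cdot c(u)\ge\mu$, then the graph meets $S$ in at least $A=q\mu^2/4$ points.

Since $A^2/(4m)>|S|$, some nonzero $Q(X,Y)$ with $\deg_X<A/2$ and $\deg_Y<A/(2m)$ vanishes on $S$. Solving linear systems over finite fields is in $\mathsf{NC}$ [20], so we can find one. The polynomial $Q(X,p(X))$ has degree below $A$ and at least $A$ roots, so it is zero.

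Since $\deg_YQ<q$, the root $p$ is a simple root of some $\partial_Y^iQ$. The nonzero polynomial $\partial_Y^{i+1}Q(X,p(X))$ has degree below $q$, so it is nonzero at some $a\in\mathbb F_q$. Newton iteration on power series in $X-a$ recovers $p$ from $p(a)$ in $O(\log m)$ rounds. Try all values of $(i,a,p(a))$ in parallel. ∎

## III. Main theorem

**Theorem 1.** Fix $\varepsilon\in(0,1]$ and $\alpha>0$. The languages decided by diffusion models on the unit ball are as follows. An entry with a single class is an equality.

| Lipschitz bound $L$ | Constant depth | Polylogarithmic depth |
|---|---|---|
| $O(d^{1-\varepsilon})$ | $\mathsf{TC}^0$ | $\mathsf{NC}$ |
| $\alpha d$, with $\alpha<1/4$ | $\mathsf{TC}^1$ | $\mathsf{NC}$ |
| $d/4$ | between $\mathsf{TC}^1$ and $\mathsf P$ | $\mathsf P$ |
| $\alpha d$, with $\alpha>1/4$ | $\mathsf{PSPACE}$ | $\mathsf{PSPACE}$ |

The upper bounds hold for every choice of $d\le\mathrm{poly}(n)$. The lower bounds choose $d$, and read out only the sign of one coordinate.

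This section proves the upper bounds, and Section IV proves the lower bounds.

### A. Forgetting

Let $P_t(x)$ be the law of (1) at time $t$, started from $x$. The next theorem does not depend on $M$ or on any circuit.

**Theorem 2.** There are universal constants $c,C>0$ with the following property. Let $\gamma=(d-1)/2-2L$. For every force field, all $x,x'\in B$ and all integers $k\ge1$,

$$\mathrm{TV}\big(P_k(x),P_k(x')\big)\le\Big(1-e^{-C-C(L-d/4)_+}\Big)^k.$$

If $\gamma\ge3$, then the distance at time $k(\log\gamma)/\gamma$ is at most $(1-c)^k$.

The first ingredient bounds the push of the wall from below. Put $\kappa=(d-1)/2$, and let $Y$ solve

$$\mathrm dY=(I-YY^{\mathsf T})\,\mathrm dW-\kappa Y\,\mathrm dt,$$

with $Y_0$ uniform on the unit sphere and independent of $W$. This is stationary Brownian motion on the sphere. Its law is invariant under $Y\mapsto-Y$, so $N_t=\int_0^tY_s\cdot f(0,s)\,\mathrm ds$ has a symmetric distribution.

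**Lemma 3.** Suppose $X$ solves (1) with an extra bounded adapted drift $\phi$. There is a martingale $m$ with $m_0=0$ and $\mathbb Em_t^2\le2t$ such that

$$\ell_t\ge(\kappa-L)t-2+N_t+\int_0^tY\cdot\phi\,\mathrm ds+m_t.$$

**Proof.** The cross-variation of $X$ and $Y$ grows at rate $\operatorname{tr}(I-YY^{\mathsf T})=2\kappa$. Hence

$$\mathrm d(X\cdot Y)=Y\cdot(f+\phi)\,\mathrm dt-(X\cdot Y)(\mathrm d\ell+\kappa\,\mathrm dt)+2\kappa\,\mathrm dt+\mathrm dm,$$

where $\mathrm dm=(Y+(I-YY^{\mathsf T})X)\cdot\mathrm dW$. This integrand has squared norm at most $2$. Now integrate, using $|X\cdot Y|\le1$ and $Y\cdot f(X,t)\ge Y\cdot f(0,t)-L$. ∎

The second ingredient is a coupling. Fix a bounded deterministic function $K(s)\ge0$. Run two copies $X,X'$ from $x,x'$ with the same noise. Until they meet, give them the extra drifts $\phi$ and $-\phi$, where

$$\phi=-K\,\frac{X-X'}{|X-X'|}.$$

The coefficients are locally Lipschitz up to the meeting time. Afterwards, set $\phi=0$ and let the copies move together. Define

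$$A_s=Ls-\tfrac12(\ell_s+\ell'_s),\qquad J=\int_0^tK^2\,\mathrm ds.$$

**Lemma 4.** If $2\int_0^tKe^{-A_s}\,\mathrm ds\ge|x-x'|$ with probability at least $p>0$, then

$$\mathrm{TV}\big(P_t(x),P_t(x')\big)\le1-p\,e^{-\sqrt J/p-J/2}.$$

**Proof.** Let $r=|X-X'|$. When $|X|=1$, we have $(X-X')\cdot X\ge r^2/2$, and symmetrically for $X'$. Thus $\mathrm dr\le r\,\mathrm dA-2K\,\mathrm ds$ before the meeting time, which gives

$$r_te^{-A_t}\le r_0-2\int_0^tKe^{-A_s}\,\mathrm ds.$$

So the event $E$ of meeting by time $t$ has probability at least $p$.

Put $I=\int_0^t\phi\cdot\mathrm dW$ and $D_\pm=\exp(\pm I-\frac12\int_0^t|\phi|^2\,\mathrm ds)$. By Girsanov's theorem, reweighting by $D_-$ gives $X_t$ the law $P_t(x)$, and reweighting by $D_+$ gives $X'_t$ the law $P_t(x')$. These two laws therefore share mass at least

$$\mathbb E[\min(D_-,D_+);E]\ge e^{-J/2}\,\mathbb E[e^{-|I|};E].$$

Apply Jensen's inequality conditionally on $E$, with $\mathbb E|I|\le\sqrt J$. ∎

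For example, when $t\le1/L$ we have $A_s\le1$. Taking $K=e|x-x'|/(2t)$ and $p=1$ gives

$$\mathrm{TV}\big(P_t(x),P_t(x')\big)\le2\sqrt J\le3|x-x'|/\sqrt t. \tag{3}$$

**Proof of Theorem 2.** Apply Lemma 3 to both copies with the same $Y$. The two extra drifts cancel, leaving

$$A_s\le-\gamma s+2-N_s-\tfrac12(m_s+m'_s).$$

Let $s\le1$. By symmetry, $N_s\ge0$ with probability at least $1/2$. By Chebyshev's inequality, $\frac12(m_s+m'_s)<-3$ with probability at most $2/9$. Thus $A_s\le5-\gamma s$ with probability at least $1/4$.

Fix $t\le1$. By Fubini's theorem, with probability at least $1/8$ this bound holds for at least an eighth of the times in $[t/2,t]$. Let $g$ be the minimum of $e^{\gamma s}$ on that interval. Take $K=16e^5/(tg)$ there, and $K=0$ earlier. Since $|x-x'|\le2$, Lemma 4 applies with $p=1/8$ and $J=O(1/(tg^2))$.

If $\gamma\ge3$, choose $t=(\log\gamma)/\gamma$. Then $g^2=\gamma$ and $J=O(1)$.

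If $\gamma<3$, choose $t=1/(1+|\gamma|)$. Then $g\ge1/e$ and $J=O(1+|\gamma|)=O(1+(L-d/4)_+)$.

These estimates hold from any starting time. The worst-case total variation distance is nonincreasing in time and submultiplicative over consecutive intervals, so both claims follow. ∎

### B. Simulation

It remains to simulate the part of the run that has not been forgotten. Put $\Lambda=d+L+M$ and $\delta=1/100$.

The readout may be discontinuous, so we first show that the last bit of noise smooths it out.

**Lemma 5.** There is a constant $c>0$ with the following property. Suppose the process has run for time $T\ge1/\Lambda$, and let $h\le c\Lambda^{-3}$. Then $X_T$ is within total variation $\delta$ of $X_{T-h}+\sqrt h\,\xi$, where $\xi$ is an independent standard Gaussian vector.

**Proof.** Let $t=T-h$ and $h_0=(a/\Lambda)^2$, where $a$ is a small constant. Put $v=X_{t-h_0}$. Reflection does not increase the distance to $v$, so Itô's formula gives $\mathbb E|X_s-v|^2\le4\Lambda h_0$ on $[t-h_0,t]$.

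Integrate (2) from $s$ to $t$, discard $U_s$ and the local time, and replace $X$ by $v$ in the stochastic integral. By Doob's inequality,

$$U_t\ge2\max_{t-h_0\le s\le t}\big(-v\cdot(W_t-W_s)\big)-E_0,\qquad\|E_0\|_2\le18\Lambda h_0.$$

Given $v$, the maximum has the law of $|v|\sqrt{h_0}\,|Z|$ with $Z$ standard normal. So, outside an event of probability $O(\sqrt a)$, we have $U_t\ge a^{3/2}/(2\Lambda)$ when $|v|\ge1/2$, and $|X_t|\le3/4$ when $|v|<1/2$.

During the remaining time $h$, the displacement before touching the wall is $O(\Lambda h+\sqrt{\Lambda h})=O(\sqrt c/\Lambda)$ in $L^2$. For small $c$, the wall is therefore touched with probability at most $\delta/2$. If it is not touched, then

$$X_T=X_t+\int_t^T(f\,\mathrm ds+\mathrm dW).$$

By Girsanov's theorem and Pinsker's inequality, this last increment is, given $X_t$, within total variation $M\sqrt h/2\le\delta/2$ of $\sqrt h\,\xi$. ∎

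Fix $h$ of order $\Lambda^{-3}$. If $\mathbb E|\hat X-X_{T-h}|\le\delta\sqrt h$, then $\hat X+\sqrt h\,\xi$ is within total variation $2\delta$ of $X_T$. When $\hat X$ is dyadic, the digits seen by the readout depend on only polynomially many digits of $\sqrt h\,\xi$.

Below, time grids have mesh $\tau\le1/\Lambda$ and refine the ticks. All interval endpoints are grid points. Numbers are clipped and rounded to polynomially many bits, enough to make the resulting errors negligible against the stated bounds.

**Lemma 6.** From any starting point, $X_t$ has an approximation $\hat X$ with

$$\mathbb E|\hat X-X_t|\le Ce^{C\Lambda t}\big(2^{-k}+(\Lambda\tau)^{1/4}\big),$$

where $C$ is universal. It is computed from the Brownian increments in $k$ rounds, each consisting of parallel calls to $f$ and constant-depth arithmetic. The limit $k=\infty$ can be computed sequentially, storing one vector and one scalar.

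**Proof.** Put $R=e^\ell$ and $V=RX$. Since $|V|\le R$, and $R$ grows only when $|V|=R$,

$$\mathrm dV=R\,\big(f(V/R,s)\,\mathrm ds+\mathrm dW\big),\qquad R_s=\max\Big(1,\max_{\sigma\le s}|V_\sigma|\Big).$$

The reflection has disappeared. For an adapted sequence $(v_j)$ on the grid $t_j=j\tau$, put $R_j=\max(1,|v_0|,\dots,|v_j|)$ and

$$\Psi(v)_j=X_0+\sum_{i<j}R_i\big(f(v_i/R_i,t_i)\,\tau+W_{t_{i+1}}-W_{t_i}\big).$$

If two sequences differ by at most $D$ up to index $i$, then their values of $R_i$ differ by at most $D$, and their values of $R_if(v_i/R_i,t_i)$ by at most $(2L+M)D$. Use the norm

$$\|v\|=\max_je^{-\beta t_j}\Big\|\max_{i\le j}|v_i|\Big\|_2,\qquad\beta=32\Lambda.$$

By Doob's inequality and the Itô isometry, $\Psi$ has Lipschitz constant at most

$$(2L+M)/\beta+2\sqrt{d/(2\beta)}<1/2.$$

Equation (2) gives $\ell_t\le\frac12+\Lambda t+\int_0^tX\cdot\mathrm dW$, so $\mathbb ER_t^4\le Ce^{C\Lambda t}$. On one grid cell, the oscillation of $V$ has fourth moment at most $Ce^{C\Lambda t}(\Lambda\tau)^2$, by the Burkholder–Davis–Gundy inequality. Summing over cells, the largest oscillation is at most $Ce^{C\Lambda t}(\Lambda\tau)^{1/4}$ in $L^2$. It also bounds the difference between $R_s$ and the maximum over the grid. Therefore

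$$\|\Psi(V)-V\|\le Ce^{C\Lambda t}(\Lambda\tau)^{1/4},$$

after enlarging $C$.

Iterate $\Psi$ from the constant sequence $X_0$, and output the final $v_j/R_j$. Contraction gives the error bound. The fixed point of $\Psi$ is the sequential Euler scheme for $(V,R)$. ∎

For the first row of the table, we need an iteration that gains a power of $d$ in each round.

**Lemma 7.** Let $\varepsilon\le1/2$, $L,M=O(d^{1-\varepsilon})$ and $t=O((\log d)/d)$. For large $d$, a constant number of such rounds approximates $X_t$ within $d^{-2}$ in $L^2$.

**Proof.** For an adapted $B$-valued process $Z$, define

$$\Gamma_s=\int_0^sZ\cdot\big(f(Z,\sigma)\,\mathrm d\sigma+\mathrm dW\big),\qquad\tilde\ell_s=\max_{\sigma\le s}\Big(\tfrac d2\sigma+\Gamma_\sigma-\tfrac12U_0\Big)_+.$$

Let $\log a_s$ be $\tilde\ell_s-\frac d2s$ clipped to $[-1,1]$, and put

$$b_s=e^{-\frac d2s}X_0+\int_0^se^{-\frac d2(s-\sigma)}a_\sigma\big(f(Z,\sigma)\,\mathrm d\sigma+\mathrm dW\big),\qquad\Phi(Z)_s=\Pi(b_s/a_s).$$

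Work in the norm $\|Z\|=\sup_{s\le t}\|Z_s\|_2$.

When $Z=X$, Skorokhod's formula applied to (2) gives $\tilde\ell=\ell$. As long as $|\Gamma|\le1/2$, the clipping is inactive and $\Phi(X)=X$. This condition fails with probability at most $2e^{-c/t}$, because $Mt\to0$ and the martingale part of $\Gamma$ has quadratic variation at most $t$. Thus $\|\Phi(X)-X\|=d^{-\omega(1)}$.

For two processes $Z,Z'$, let $D=\max_s|\Gamma_s-\Gamma'_s|$. Then $|\log a_s-\log a'_s|\le D$, and

$$\|D\|_2\le\big((M+L)t+2\sqrt t\big)\|Z-Z'\|.$$

Since $d\int_0^se^{-d(s-\sigma)}\,\mathrm d\sigma\le1$, the Itô isometry gives

$$\|b_s-b'_s\|_2\le C\|D\|_2+C(L/d)\|Z-Z'\|.$$

The map $r\mapsto\Pi(e^rb)$ is $1$-Lipschitz for every $b$, so $|\Phi(Z)_s-\Phi(Z')_s|\le D+e|b_s-b'_s|$. Hence $\Phi$ contracts by a factor $O(d^{-\varepsilon}\log d)$.

To discretize, keep $Z$ constant on grid cells, and freeze $\Gamma$, $a$, the exponential kernel and the output at the left endpoint of each cell. The oscillation estimate used in Lemma 6 shows that this changes $\Phi(Z)$ by at most $\mathrm{poly}(d)\,\tau^{1/4}$, uniformly in $Z$. All integrals become finite sums. For a small inverse-polynomial $\tau$, $O(1/\varepsilon)$ iterations suffice. ∎

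**Proof of the upper bounds in Theorem 1.** Here $\Lambda=O(d)$.

*Below the threshold.* By Theorem 2, we may restart the process from the origin at time $T-t_0$, where $t_0=O(\log(2d)/d)$. This changes the final law by at most $\delta$. For bounded $d$, use the first estimate of that theorem, and otherwise use the second.

Now $e^{C\Lambda t_0}=\mathrm{poly}(d)$. Lemma 6 therefore reaches accuracy $\delta\sqrt h$ with $k=O(\log(2d))$ and an inverse-polynomial mesh. Apply Lemma 5, run the readout, and derandomize. The total depth is $O(\Delta\log(2d))$.

When $L=O(d^{1-\varepsilon})$, we may assume $\varepsilon\le1/2$. Lemma 7 reduces the depth to $O(\Delta)$ for large $d$, and Lemma 6 already gives this for bounded $d$.

*Long intervals.* To simulate a longer interval ending at $T-h$, split it into $N$ windows with lengths between $1/(2\Lambda)$ and $1/\Lambda$. Simulate each by the Euler scheme to expected error $\eta$.

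The probability of accepting $x+\sqrt h\,\xi$ is $h^{-1/2}$-Lipschitz in $x$. By (3), its conditional expectation at any earlier window boundary is $O(\sqrt\Lambda)$-Lipschitz in the state. Replacing the windows one at a time thus changes the acceptance probability by $O(N\eta/\sqrt h)$ in total.

*At the threshold.* Theorem 2 lets us restart at time $T-O(1)$. Then $N$, $1/\eta$ and $1/\tau$ are polynomial, and derandomization gives a polynomial-size circuit.

*Above the threshold.* Simulate the whole run, starting from the origin with a constant idle time in place of the uniform start. Now $N$, $1/\eta$ and $1/\tau$ are at most $2^{\mathrm{poly}(n)}$. This is a randomized computation in polynomial space and exponential time. Recursive squaring of its transition matrix approximates the acceptance probability in polynomial space. ∎

**Comment.** The same proof gives the upper bound $\mathsf P$ for $L\le d/4+O(\log n)$, since the forgetting time remains polynomial.

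### C. Other compact spaces

When $L$ is constant, the shape of the space does not matter.

**Proposition.** Replace $B$ by any convex body of diameter $O(1)$ in dimension $\mathrm{poly}(n)$. If $L,M,\Delta=O(1)$, then the model decides a language in $\mathsf{TC}^0$.

**Proof.** By convexity, reflection never separates the two copies, so Lemma 4 holds with $A_s=Ls$. Taking $t=p=1$ and a large constant $K$ shows that we may restart from a fixed point at time $T-t_0$, with $t_0=O(1)$.

Let $X^0$ be the driftless reflected motion from that point. It does not depend on $w$. By Girsanov's theorem, the acceptance probability is $\mathbb E[D\cdot\mathbf 1(X^0_T\text{ is accepted})]$, where

$$D=\exp\Big(\int f(X^0,s)\cdot\mathrm dW-\tfrac12\int|f(X^0,s)|^2\,\mathrm ds\Big),\qquad\mathbb ED^2\le e^{M^2t_0}=O(1).$$

Freezing $X^0$ on a grid changes the exponent by $O(\sqrt{d\tau})$ in $L^2$. By Cauchy–Schwarz, it changes $D$ by the same order in $L^1$. Capping $D$ at a large constant adds a small bias.

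The resulting estimator is bounded, and is computable in $\mathsf{TC}^0$ from $w$ and the sampled path. By Hoeffding's inequality, its average over some fixed list of $O(n)$ paths is on the correct side of $1/2$ for every input. ∎

**Comment.** This proves the conjecture of [1] for bounded force fields and bounded diameter. Compactness alone is not enough. By rescaling Theorem 1, every constant $L>1/4$ gives $\mathsf{PSPACE}$ on the ball of radius $\sqrt d$, where each coordinate has unit scale.

## IV. Computability constructions

A model can always output the answer of its own network, by taking $d=1$ and a constant force $\pm1$. This gives the $\mathsf{TC}^0$ and $\mathsf{NC}$ lower bounds. The other entries share one device.

### A. Ballast

We compute in a few coordinates and use all the others as ballast, which we pull inward to relieve the wall. The classes grow with $\alpha$, so assume $\alpha\le1/3$. Put

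$$L=\alpha d,\qquad\lambda=d/2-L,\qquad G=L/\lambda=\frac{2\alpha}{1-2\alpha}.$$

The **gain** $G$ equals $1$ exactly when $\alpha=1/4$. A tick has length $1/\lambda$, and $s=\lambda t$ measures time in ticks.

**Lemma 8.** Let $F(v,s)$ be a $G$-Lipschitz field on $\mathbb R^k$, constant in $s$ during each tick, with $|F|\le H$ and $H\ge1$. Suppose $k$, $H$, $1/\eta$ and $\log S$ are polynomially bounded. For a suitable polynomial $d$, write $x=(y,z)\in\mathbb R^k\times\mathbb R^{d-k}$, and set

$$\rho=d^{-1/4},\qquad f(y,z,t)=\big(\lambda\rho F(y/\rho,\lambda t),\,-Lz\big).$$

Then $f$ is $L$-Lipschitz and $|f|\le2L$. With probability at least $1-2^{-n}$, the process $v(s)=y_{s/\lambda}/\rho$ stays within $\eta$ of

$$\bar v(s)=\int_0^se^{-(s-\sigma)}F(v(\sigma),\sigma)\,\mathrm d\sigma$$

for all $s\le S$.

**Proof.** Let $Q$ be a sufficiently large polynomial bounding $n$, $k$, $H$, $1/\eta$ and $\log S$. Take $d=Q^{16}$, so $\rho=Q^{-4}$, and put $\omega=Q^{-6}$. The bounds on $f$ are immediate. Write $f_y$ and $W^y$ for the first $k$ coordinates of $f$ and $W$.

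Gaussian tail bounds, the corresponding bounds for the uniform law on $B$, and a union bound over ticks give the following with the required probability. Initially $U_0,|y_0|\le\omega$. During every tick, both $W^y$ and $\int X\cdot\mathrm dW$ oscillate by at most $\omega$. Assume this event.

*The state stays near the wall.* We have $d+2X\cdot f\ge2\lambda-2\lambda\rho H\ge\lambda$. On an interval of length $t$ where $U>0$, equation (2) shows that $U$ increases by at most $-\lambda t+2\omega(\lambda t+2)\le4\omega$. Hence $U\le5\omega$ throughout.

*The wall pushes at rate $\lambda$.* Suppose $|y|\le2\rho H$ at the start $t_0$ of a tick. During that tick,

$$y_t=e^{-(\ell_t-\ell_{t_0})}y_{t_0}+e^{-\ell_t}\int_{t_0}^te^{\ell_\sigma}\big(f_y\,\mathrm d\sigma+\mathrm dW^y\big). \tag{4}$$

Since $\ell$ is nondecreasing, integration by parts bounds the noise term by $\omega$. Thus $|y_t|\le4\rho H$. Substituting

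$$X\cdot f=-L+L(U+|y|^2)+y\cdot f_y$$

into (2) shows that, within the tick,

$$|\ell_t-\ell_\sigma-\lambda(t-\sigma)|=O(\omega+\rho^2H^2)=O(Q^{-6}).$$

*The computation follows $F$.* Insert this estimate into (4) and divide by $\rho$. For $s$ in the tick $[j,j+1]$,

$$v(s)=e^{-(s-j)}v(j)+\int_j^se^{-(s-\sigma)}F(v(\sigma),\sigma)\,\mathrm d\sigma+O(Q^{-2}).$$

In particular $|v(j+1)|\le(1+1/e)H+O(Q^{-2})\le2H$, so the argument continues by induction. The errors from earlier ticks decay geometrically, and $|v(0)|\le Q^{-2}$. The total error is $O(Q^{-2})\le\eta$. ∎

We can now program the equation $\bar v'=-\bar v+F(v,s)$. It obeys a simple **settling rule**. Suppose a block of $F$ stays within $\beta$ of a fixed vector. Then after $s_*=\lceil\log(2H/\eta)\rceil$ ticks, the same block of $\bar v$ is within $\beta+\eta$ of that vector, and the block of $v$ is within $\beta+2\eta$.

We also need a Lipschitz way to read a codeword. Suppose $c$ is encodable in $\mathsf{TC}^0$ and decodable there within radius $3\theta$. For a vector-valued $\mathsf{TC}^0$ function $g$, define

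$$\mathcal R_g(v)=\sum_u\psi\big(|v-c(u)|\big)\,g(u),$$

where $\psi(r)$ is $2-r/\theta$ clipped to $[0,1]$. The summands have disjoint supports. So $\mathcal R_g$ is $(\max|g|/\theta)$-Lipschitz, and equals $g(u)$ within distance $\theta$ of $c(u)$. It is computed in $\mathsf{TC}^0$ by decoding, re-encoding and measuring the distance.

### B. Below the threshold: a fading signal

Let $G<1$. Take a layered threshold circuit of depth $D=O(\log n)$, whose layers have values $u_0,\dots,u_D$ on input $w$. Use the code of Lemma 1.

For $j\le D$, let $g_j$ apply layer $j$ and encode the result. Let $g_{D+1}$ return the output bit as $\pm1$. Put $a_j=(G\theta)^j$, which is at least $1/\mathrm{poly}(n)$. With one block of coordinates per layer, define

$$F_0=c(u_0),\qquad F_j(v)=a_j\,\mathcal R_{g_j}(v_{j-1}/a_{j-1})\quad(1\le j\le D+1).$$

Each block is $G$-Lipschitz, and different blocks read disjoint coordinates. So $F$ is $G$-Lipschitz.

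Take $\eta=\theta a_{D+1}/2$. By induction and the settling rule, block $j\le D$ stays within $\theta a_j$ of $a_jc(u_j)$ from time $(j+1)s_*$ onward. The last coordinate then settles with the correct sign. This gives $\mathsf{TC}^1$ for every $\alpha>0$. ∎

### C. Above the threshold: a restored signal

Let $G>1$. Take a polynomial-space machine, with its advice written on its tape. Its configurations are strings $u\in\{\pm1\}^m$, and its one-step map $g$ is in $\mathsf{TC}^0$. Arrange that halting configurations are fixed and display the answer in their first bit.

Use the plain encoding $c(u)=u$ with $\theta=1/4$, so that $\mathcal R_g$ is $4\sqrt m$-Lipschitz. Fix constants $1<G_2<G_1<G$, and put

$$a=\frac{G-G_1}{4\sqrt m},\qquad\eta=\min\Big(\frac18,\ \frac{(G_1-G_2)a}{2G_1}\Big).$$

There are two registers of $m$ coordinates each. To **hold** a register, set each of its coordinates of $F$ to $G_1v_i$, clipped to $[-1,1]$.

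Suppose a held coordinate has $\bar v_i\ge a/2$. Then $G_1v_i\ge G_1(\bar v_i-\eta)\ge G_2\bar v_i$, so

$$\bar v_i'\ge-\bar v_i+\min(1,G_2\bar v_i).$$

Also $\bar v_i\le1$, because every coordinate of $F$ will lie in $[-1,1]$. By comparison, $\bar v_i$ comes within $1/(8\sqrt m)$ of $1$ after $O(\log m)$ ticks, and stays there while held. Negative coordinates behave symmetrically. So holding restores the register to within $\theta$ of its sign vector.

One step of the machine has two phases. Suppose the first register is within $\theta$ of $u$.

1. Hold the first register, and apply the force $a\mathcal R_g(v_{\mathrm{first}})=a\,g(u)$ to the second for $s_*$ ticks. The Lipschitz constant is at most $G_1+4a\sqrt m=G$. By the settling rule, each coordinate of $\bar v$ in the second register has the sign of $g(u)$ and magnitude at least $a/2$.
2. Hold both registers for $O(\log m)$ ticks. The second is now within $\theta$ of $g(u)$. Exchange their roles.

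The initial configuration is written in the same way, using a constant force. The phase is a $\mathsf{TC}^0$ function of the tick number. Lemma 8 covers $2^m$ steps, after which one coordinate displays the answer. This gives $\mathsf{PSPACE}$. ∎

**Comment.** Restricted to polynomial running time, these models decide exactly $\mathsf P$. Also, for every $\alpha>1/4$, a held register retains a bit for time $\exp(d^{\Omega(1)})$. So the constant $1/4$ in Theorem 2 is sharp unconditionally, whether or not the complexity classes in Theorem 1 are distinct.

### D. At the threshold: a preserved signal

Let $G=1$. We can no longer restore a signal, and losing a constant factor per gate would stop us at logarithmic depth. List decoding lets us lose only an inverse-polynomial amount. The resulting chain resembles Nemirovski's hard function for parallel convex optimization [21].

Take a circuit with $D$ gates in topological order. Let $u_j\in\{0,1\}^D$ list the true values of its first $j$ gates on input $w$, followed by zeros. Put $\mu=\eta=1/(6(D+2))$, and use Lemma 2 with threshold $\mu/2$.

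Write $c_j=c(u_j)$ for $j\le D$, and let the scalar $c_{D+1}=\pm1$ be the answer. Define

$$F_0=c_0,\qquad F_j(v)=\big(\Pi(v_{j-1})\cdot c_{j-1}-\mu\big)_+\,c_j\quad(1\le j\le D+1).$$

This field is $1$-Lipschitz.

The formula mentions the true gate values, yet it can be evaluated at every $v$ in $\mathsf{NC}$. List-decode a rounding of $\Pi(v_{j-1})$. Check every candidate in parallel against $w$ and the first $j-1$ gates, and check that its remaining entries are zero. Only $u_{j-1}$ can pass. If it is found, evaluate one more gate, encode, and apply the formula. If it is not found, the inner product is below $\mu$, so $F_j=0$.

Suppose block $j-1$ stays within $e_{j-1}$ of $c_{j-1}$. Then the inner product lies in $[1-e_{j-1},1]$, so $F_j$ stays within $e_{j-1}+\mu$ of $c_j$. The settling rule gives

$$e_0\le2\eta,\qquad e_j\le e_{j-1}+\mu+2\eta.$$

Hence $e_{D+1}\le1/2$ after $(D+2)s_*$ ticks, and the last coordinate has the correct sign. This gives $\mathsf P$, and completes the proof of Theorem 1. ∎

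**Comment.** A layer of comparator gates $(p,q)\mapsto(\min(p,q),\max(p,q))$ is itself $1$-Lipschitz. Let $F_j$ apply layer $j$ to block $j-1$, clipped coordinatewise to $[-1,1]$. The errors then grow by only $2\eta$ per layer. So constant-depth networks at $L=d/4$ already evaluate polynomial-size comparator circuits, a class conjectured not to lie in $\mathsf{NC}$ [22].

## V. Future work

### A. Theoretical extensions

One entry of the table is not determined. We do not know whether constant-depth networks reach all of $\mathsf P$ at $L=d/4$. A $\mathsf{TC}^0$ version of Lemma 2 would suffice.

Our circuit upper bounds assume $M=O(L)$, although Theorem 2 does not. It would be useful to remove this assumption. The sharp thresholds for the cube, and for a product of balls with one factor per token, also remain open.

### B. Empirical validation

The theory suggests measuring the memory time of a reflected sampler as $LR^2/d$ varies. No network can hold a bit for long below $1/4$, and a suitable one can above it. Our constructions use very large dimensions, and we make no claim that training finds them.

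### C. Architecture

Liu [1] asked for architectures that interpolate between parallel and sequential operation. Within a single architecture, the Lipschitz constant does this. Below the threshold, any number of sampling steps is worth at most a logarithmic factor in depth. Above it, a constant-depth network can perform one step of serial computation every $O(\log n)$ ticks.

## VI. Conclusion

On a bounded convex state space, a bounded force field with a bounded Lipschitz constant confines diffusion to $\mathsf{TC}^0$, whatever the network has learned. On the unit ball, the model remains parallel up to $L=\alpha d$ for every $\alpha<1/4$. For networks of polylogarithmic depth, the three sides of the comparison between $L$ and $d/4$ give exactly $\mathsf{NC}$, $\mathsf P$ and $\mathsf{PSPACE}$.
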